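# What Lost Sales and Censoring Cost in Learning to Price and Stock: Minimax Regret under Additive Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices and replenishes a fixed number $n$ of products over $T$ periods. Demand is an unknown function of the prices plus noise of unknown law, and unmet demand is lost. We allow the profit to be multimodal and require revenue to be Lipschitz and semiconcave, which covers both concave and smooth models. We give a policy that uses only sales data and has regret $\widetilde O(T^{(n+2)/(n+4)})$ under mild boundedness conditions, with no density assumption.

For independent log-concave noise and a given curvature bound on revenue, we determine the minimax regret near each noise law, up to logarithmic factors. It is $\sqrt T+T\delta_T$, where $T\delta_T^{k/2}\eta(\delta_T)^2=1$. The integer $k$, assumed positive and nondegenerate, counts the directions in which lost sales can make profit convex. The function $\eta$ measures how visible a shift in demand is, and it is the only term that censoring changes. Our policy attains this rate without knowing $k$ or $\eta$. In particular, for one product with concave revenue and suitable beta noise, the optimal exponent is at most $1/2$ with backlogging, $5/9$ with observed lost sales, and $3/5$ with censored lost sales.

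*Key words:* joint pricing and inventory control, lost sales, censored demand, multimodality, minimax regret

## 1. Introduction

A firm that learns its demand while pricing and ordering faces two extra difficulties when unmet demand is lost. The cost of a stockout depends on the price, which can give the profit function several peaks. A stockout also hides the demand that caused it.

Chen, Chao and Shi studied both difficulties in the working paper that became Chen et al. (2021). We call that working paper CCS. For one product with unimodal expected profit, they obtained cumulative regret $\widetilde O(T^{4/5})$ with censored demand and $\widetilde O(T^{3/4})$ with observed demand, against $O(\sqrt T)$ for backlogging (Chen et al. 2019). They attributed the gap from backlogging to multimodality, and the remaining gap to censoring. These are upper bounds, and Chen et al. (2024) later reached $\widetilde O(\sqrt T)$ with censored demand under a concavity assumption on profit. We ask when the two gaps are real, and how large they are.

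### 1.1. Model Overview, Example and Research Issues

Demand in period $t$ is $D_t=\lambda(p_t)+\epsilon_t$, and $R(p)=p\cdot\lambda(p)$ is the revenue function. Under backlogging, the best expected profit at price $p$ is $R(p)$ minus a constant, so concave revenue gives concave profit. Under lost sales it is
$$G(p)=R(p)+\sum_{i=1}^n\Psi_i(p_i),$$
where each $\Psi_i$ is a convex function determined by the noise and the costs.

**Example 1.** Take one product, prices in $[1,2]$, holding and shortage costs equal to one, and noise uniform on $[-1/2,1/2]$. Then $\Psi(p)=-(p+1)/(2p+4)$. Let $R=2-\Psi$. Revenue is strongly concave and $\lambda(p)=R(p)/p$ is decreasing, yet $G\equiv2$. We can add a small multiple of $w^2$ times a smooth bump of width $w$ anywhere in the price range, and revenue stays strongly concave. Many such bumps give $G$ many peaks. A single bump gives an optimum that the firm has to search for.

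So the expected profit can be multimodal even for well-behaved demand. Assuming otherwise places a joint restriction on two objects that the firm does not know. We drop that assumption.

### 1.2. Main Results and Contributions

Throughout, $n$ is fixed and Assumption 1 of §2.2 is in force.

**(a) A bound for arbitrary noise.** Our policy has regret $\widetilde O(T^{(n+2)/(n+4)})$ from sales data alone (Theorem 1). The noise may have atoms, gaps and a heavy upper tail. Revenue need not be differentiable.

**(b) The optimal rate near each log-concave law.** Theorem 2 gives matching upper and lower bounds for independent log-concave noise, whenever the index $k$ is positive and nondegenerate. For the class of concave revenue functions this always holds, with $k=n$. The table gives the resulting exponents of $T$ when all products have the stated noise, centered at zero.

| Noise | Lost sales, observed | Lost sales, censored |
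|---|---|---|
| Uniform, exponential, normal truncated to an interval | $\max\{\frac12,\frac n{n+2}\}$ | $\max\{\frac12,\frac n{n+2}\}$ |
| Beta$(2,\alpha)$, $1\le\alpha<2$ | $\max\{\frac12,1-\frac2{n+2\alpha}\}$ | $\frac{n+2}{n+4}$ |
| Beta$(2,2)$, gamma with shape at least 2 | $\frac{n+2}{n+4}$ | $\frac{n+2}{n+4}$ |

With backlogging and positive shortage costs, the exponent is at most $1/2$ in every row (Proposition 5). Taking $n=1$ and $\alpha=7/4$ gives the strict ordering $1/2<5/9<3/5$. As $n$ grows, every lost-sales exponent tends to one. Lost sales therefore create a curse of dimensionality that backlogging does not have.

**(c) Square-root regret without unimodality.** Under log-concave noise, the same policy has expected regret $\widetilde O(\sqrt T)$ if the demand intercepts are drawn from a bounded density with bounded support (Theorem 3). Protection against the worst case thus costs nothing in the exponent on such instances.

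### 1.3. Literature Review

**Joint pricing and inventory learning.** The closest work is Chen et al. (2024). For one product they obtain $\widetilde O(\sqrt T)$ regret under a concavity assumption on profit. With a second algorithm they obtain $\widetilde O(T^{3/5})$ for twice-differentiable nonconcave profit, and they prove a matching worst-case lower bound. They also compare two prices through their empirical sales distributions, an idea that we use. Our results cover several products and nonsmooth revenue. They also identify which noise laws and curvatures produce each rate, and they separate the three models.

Han, Ding and Zhang (2026) and Han, Liang, Lin, Ding and Zhang (2026) treat contextual demand. Zhang et al. (2026) treat exogenous inventory. Huh and Rusmevichientong (2009) showed how to control inventory carried above a changing target. The curvature formula (3) below appears in CCS, in a sufficient condition for concavity.

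**Multimodal pricing and bandits.** Wang et al. (2021) find minimax rates for multimodal pricing without inventory. Hiding a bump in a flat objective is the standard lower-bound method in this area. Our elimination of cubes follows Kleinberg et al. (2008) and Bubeck et al. (2011). The three-point search adapts Agarwal et al. (2013). Replacing separable nonconvex terms by chords goes back to Falk and Soland (1969).

**Location estimation.** Hellinger moduli govern many estimation rates (Donoho and Liu 1991). Compton and Valiant (2025) nearly attain them adaptively for symmetric log-concave laws, using interval counts and a threshold inequality of Pensia et al. (2023). Our shift test and Lemma 4(c) apply these ideas to two censored samples.

### 1.4. Organization and General Notation

Section 2 gives the model, §3 the policy, and §4 the results. Section 5 treats backlogging and states the limitations. Technical proofs are in the Appendix.

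We write $\|\cdot\|$ for the Euclidean norm, $\bar F=1-F$, and $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, with $\inf\emptyset=\infty$. The positive constants $c,C$ may change between occurrences and never depend on $T$. The notation $\widetilde O$ hides powers of $\log T$, and $T\ge2$.

## 2. Pricing and Inventory Control with Lost Sales

### 2.1. Problem Definition

Prices lie in $\mathcal P=[p^l,p^h]^n$, where $0<p^l<p^h$. Product $i$ has holding cost $h_i>0$ and shortage cost $b_i\ge0$. Purchasing costs are normalized to zero.

In period $t$ the firm holds stock $x_t$, with $x_1=0$. It chooses $p_t\in\mathcal P$ and inventory levels $y_t\in[0,M]^n$ with $y_t\ge x_t$. Demand is $D_t=\lambda(p_t)+\epsilon_t$ and is nonnegative at every price. The vectors $\epsilon_t$ are i.i.d. with mean zero and marginal distribution functions $F_i$. The next stock is $x_{t+1}=(y_t-D_t)^+$.

Under *censored* feedback the firm sees the sales $\min\{D_t,y_t\}$. Under *observed* feedback it sees $D_t$. The expected one-period profit is
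$$Q(p,y)=\sum_i\mathbb E\big[p_i\min\{D_i(p),y_i\}-b_i(D_i(p)-y_i)^+-h_i(y_i-D_i(p))^+\big].$$
The firm knows $T$, $\mathcal P$, $M$ and the costs. It knows neither $\lambda$ nor the noise law.

### 2.2. Clairvoyant Optimal Policy and Main Assumptions

Define the critical fractile and safety stock at a scalar price $v$ by
$$\vartheta_i(v)=\frac{v+b_i}{v+b_i+h_i},\qquad z_i(v)=F_i^{-1}(\vartheta_i(v)).$$

**Assumption 1.**

(i) $R$ is $M$-Lipschitz, and $R(p)-\frac M2\|p\|^2$ is concave on $\mathcal P$.

(ii) For all $i$ and $p$, we have $\lambda_i(p)\le M$, $\ \mathbb E\min\{D_i(p),M\}\ge1/M$, and $\mathbb P(D_i(p)\le M)\ge\vartheta_i(p^h)$.

For large $M$, part (i) holds for any Lipschitz concave revenue and any twice continuously differentiable revenue. Part (ii) says that mean demand is bounded, that stock eventually sells, and that the inventory cap does not bind.

For $v\in[p^l,p^h]$, consider the concave function
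$$y\mapsto(v+b_i+h_i)\,\mathbb E\min\{D_i(p),y\}-h_iy.\tag{1}$$
Its right derivative is $(v+b_i+h_i)[\vartheta_i(v)-F_i(y-\lambda_i(p))]$. It is therefore maximized at $\lambda_i(p)+z_i(v)\in[0,M]$. Its maximum is $(v+b_i)\lambda_i(p)+\Psi_i(v)$, where
$$\Psi_i(v)=\max_z\big\{(v+b_i+h_i)\mathbb E\min\{\epsilon_i,z\}-h_iz\big\}.$$
The function $\Psi_i$ is convex, with subgradient $\mathbb E\min\{\epsilon_i,z_i(v)\}\in[-M,0]$. The profit of product $i$ is (1) at $v=p_i$, minus $b_i\lambda_i(p)$. Hence
$$G(p):=\max_yQ(p,y)=R(p)+\sum_i\Psi_i(p_i).\tag{2}$$

A clairvoyant can repeat a maximizer of $Q$ in every period. Let $p^*$ maximize $G$, and put $\operatorname{gap}(p)=G(p^*)-G(p)$. The regret of a policy is
$$\operatorname{Reg}(T)=TG(p^*)-\mathbb E\sum_{t=1}^TQ(p_t,y_t).$$

### 2.3. The Index and the Modulus

Suppose that each $F_i$ has a log-concave density $f_i$. Differentiating $\Psi_i'(v)=\mathbb E\min\{\epsilon_i,z_i(v)\}$ gives the positive continuous function
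$$\Psi_i''(v)=\frac{h_i^2}{(v+b_i+h_i)^3f_i(z_i(v))}.\tag{3}$$

For a symmetric matrix $A$, call $R$ *$A$-concave* if $R(p)+\frac12p^\top Ap$ is concave. Let $\mu_j$ be the maximum over $p\in\mathcal P$ of the $j$th largest eigenvalue of
$$H(p)=\operatorname{diag}\big(\Psi_1''(p_1),\dots,\Psi_n''(p_n)\big)-A.$$
The **index** is $k=\#\{j:\mu_j>0\}$. It is *nondegenerate* if no $\mu_j$ is zero. For $A=0$ the index is $n$ and is nondegenerate. In any family $A+tI$, at most $n$ values of $t$ are degenerate.

Next define
$$\eta_i^-(\delta)=\sup_x\Big[\sqrt{F_i(x+\delta)}-\sqrt{F_i(x)}\Big],\qquad \eta_i^+(\delta)=\sup_x\Big[\sqrt{\bar F_i(x)}-\sqrt{\bar F_i(x+\delta)}\Big].$$
The **modulus** is
$$\eta=\min_i\eta_i^-\quad\text{(censored)},\qquad \eta=\min_i\max\{\eta_i^-,\eta_i^+\}\quad\text{(observed)}.\tag{4}$$

Suppose that $f_i(x)$ is of order $(x-l)^{\alpha-1}$ near its lower endpoint $l$. Then $(\sqrt{F_i})'$ is of order $(x-l)^{\alpha/2-1}$ there and is bounded elsewhere. Thus $\eta_i^-(\delta)^2$ is of order $\delta^{\min\{\alpha,2\}}$. A finite upper endpoint determines $\eta_i^+$ in the same way.

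## 3. A Nonparametric Data-Driven Algorithm

Set $\Lambda=9\log(4nT^4)$, $r_j=\sqrt{\Lambda/j}$ and $\varphi(u)=\arcsin\sqrt u$.

### 3.1. Visits

The policy is built from *visits* $V(p,q)$, where $p\le q$ are in $\mathcal P$. A visit posts the price $p$ in consecutive periods and stocks toward the fractiles $\vartheta_i(q_i)$.

Let $\widetilde F_{ij}$ be the empirical distribution function of the first $j$ sales of product $i$ in the visit. The inventory targets are
$$\hat y_{i1}=M,\qquad \hat y_{i,j+1}=\min\big\{\hat y_{ij},\ \inf\{x:\widetilde F_{ij}(x)\ge\vartheta_i(q_i)+r_j\}\big\}.$$
The actual level is the larger of the target and the stock on hand.

Each period has a *charge*, which will bound its inventory loss. The first period is charged 1. Period $j+1$ is charged $\sum_ie_{ij}(\hat y_{i,j+1}-\check y_{ij})^+$, where
$$e_{ij}=\min\{1,\ \vartheta_i(q_i)-\vartheta_i(p_i)+2r_j\},\qquad \check y_{ij}=\inf\{x\ge0:\widetilde F_{ij}(x)\ge\vartheta_i(p_i)-r_j\}.$$

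Under censored feedback, the empirical and true *profiles* are
$$\widehat\Phi_{ij}(x)=\varphi\big(\min\{\widetilde F_{ij}(x),\vartheta_i(p^l)\}\big),\qquad \Phi_i(x)=\varphi\big(\min\{F_i(x),\vartheta_i(p^l)\}\big).$$
Under observed feedback, $\widehat\Phi_{ij}$ is $\varphi$ applied to the empirical distribution function of demand, and $\Phi_i=\varphi\circ F_i$. Nothing else in the policy depends on the feedback.

### 3.2. The Calibrate, Search and Eliminate Algorithm (CSE)

**Step 0: Preparation.** Let $\beta=10^{-n-3}$ and $\gamma=\beta/(20n)$. Using the Lipschitz bounds of §2.2, choose a constant $\Delta_0$ that exceeds every possible gap and also exceeds $nM(p^h-p^l)^2/\gamma$. Let $c_0$ be the constant of Lemma 2.

Phase $\nu=0,1,\dots$ has accuracy $\Delta=\Delta_\nu=4^{-\nu}\Delta_0$. It starts with a collection of *active* closed dyadic cubes of side $w_\nu=2^{-\nu}(p^h-p^l)$. Each cube contains a designated price, its *witness*. Initially $\mathcal P$ is active, with any witness.

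**Step 1: Calibration.** For each $i$, select an active cube whose upper corner $q^i$ has the largest $i$th coordinate. Let $p^i$ be its witness. Run $V(p^i,q^i)$ for $m=\lceil\Lambda/(c_0\Delta)^2\rceil$ periods. Keep the final profile $\widehat\Phi_i^0$ of product $i$. From its sales $S_{i1},\dots,S_{im}$, form
$$\widehat W_i(v)=\max_{0\le y\le M}\Big\{(v+b_i+h_i)\frac1m\sum_{j=1}^m\min\{S_{ij},y\}-h_iy\Big\}.$$

**Step 2: Measuring profit.** After $j$ periods of a visit $V(p,p)$, let
$$\mathcal S_{ij}=\big\{s\in\mathbb R:\ \sup_x|\widehat\Phi_{ij}(x+s)-\widehat\Phi_i^0(x)|\le r_j+r_m\big\}.$$
Choose $\hat s_i\in\mathcal S_{ij}$ and put
$$\widehat G_j=\sum_i\big[p_i\hat s_i+\widehat W_i(p_i)\big],\qquad E_j=\gamma\Delta+p^h\sum_i\operatorname{diam}\mathcal S_{ij}.$$
Visit one witness in this way until $E_j\le2\gamma\Delta$, and set $U=\widehat G_j+3\Delta$.

From now on, a *query* at $p$ is a visit $V(p,p)$ that ends as soon as $E_j\le4\gamma(U-\widehat G_j)$. Its *answer* is $U-\widehat G_j$.

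**Step 3: Search.** Split each active cube into its $2^n$ children. For each $i$, cut the $i$th side of each child into the fewest intervals on which $\widehat W_i$ is within $3\gamma\Delta$ of its chord. On each resulting box, run the search of Lemma 3, with queries as the oracle.

**Step 4: Elimination.** Keep a child if its smallest answer is at most $e^{1/100}$ times the smallest answer of the phase. Its witness is the price that gave its smallest answer.

**Commitment rule.** Each phase keeps a *ledger* that starts at zero. Every period adds its charge. Every completed query adds its length times its answer. If the ledger exceeds $T\Delta$, or some $\mathcal S_{ij}$ is empty, the policy runs $V(p,p)$ at a witness $p$ of that phase until the horizon ends.

### 3.3. Algorithmic Overview

Calibration learns the convex part of (2), up to an affine function, on all active cubes at once. One visit per product suffices, because stocking for a high price reveals every quantile needed at lower prices.

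A query then has to learn only a shift in demand. It ends early if the price is poor or the shift is easy to detect. Step 3 cuts the cubes into boxes on which profit is nearly concave, so each box needs few queries. The ledger ends exploration once its cost exceeds its possible benefit.

## 4. Main Results and Performance Analysis

**Theorem 1 (Arbitrary noise).** *Under Assumption 1 and either type of feedback, CSE satisfies*
$$\operatorname{Reg}(T)\le C(\log T)^{n+3}\,T^{(n+2)/(n+4)},$$
*where $C$ depends only on $n$, $M$, $\mathcal P$ and the costs.*

Now fix log-concave, mean-zero densities $f_1,\dots,f_n$ whose supports are bounded below. Fix also a symmetric matrix $A$. Let $\mathcal C(f,A,M,\rho)$ be the class of instances such that:

- Assumption 1 holds and $R$ is $A$-concave;
- the noise coordinates are independent and log-concave;
- the density of coordinate $i$, after a translation, lies between $e^{-\rho}f_i$ and $e^{\rho}f_i$.

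**Theorem 2 (Minimax regret).** *Suppose that the index $k$ of $(f,A)$ is nondegenerate and $k\ge1$. For either type of feedback, let $\eta$ be the modulus (4) of $f$, and let $\delta_T$ be the unique solution of*
$$T\,\delta_T^{k/2}\,\eta(\delta_T)^2=1.$$
*For every sufficiently large $M$ and sufficiently small $\rho>0$, there are constants $c,C$ such that, for all large $T$,*
$$c\Big(\sqrt T+\frac{T\delta_T}{(\log T)^3}\Big)\ \le\ \inf_{\text{policies}}\ \sup_{\mathcal C(f,A,M,\rho)}\operatorname{Reg}(T)\ \le\ C(\log T)^{n+3}\big(\sqrt T+T\delta_T\big).$$
*CSE attains the upper bound without knowing $f$, $A$ or $\rho$. The lower bound holds even if each $\lambda_i$ must be strictly decreasing in $p_i$ and strictly increasing in the other prices.*

*If the index is nondegenerate and $k=0$, the regret of CSE on the class is at most $C(\log T)^{n+3}\sqrt T$.*

When $\eta(\delta)^2$ is of order $\delta^a$ and $k\ge1$, the optimal exponent is
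$$\max\Big\{\frac12,\ 1-\frac2{k+2a}\Big\}.$$
This gives the table in §1.2. The case $A=0$, $a=2$ shows that the exponent in Theorem 1 cannot be improved for large $M$.

**Theorem 3 (Random intercepts).** *Let the noise marginals be log-concave. Let the mean demand be $\lambda(p)+\xi$, where $\xi$ is drawn once from a bounded density with bounded support in $\mathbb R^n$. Suppose that Assumption 1 holds for every $\xi$ in that support. Then CSE satisfies $\mathbb E_\xi\operatorname{Reg}(T)\le C(\log T)^{n+3}\sqrt T$.*

### 4.1. Key Steps in Proving the Upper Bounds

Let $\mathcal E$ be the following event. For every $i$ and every block of $j$ consecutive periods, the empirical distribution function $\widehat F$ of the noise of product $i$ in that block satisfies
$$\sup_x|\varphi(\widehat F(x))-\varphi(F_i(x))|\le r_j.$$
Since $\sin^2$ is 1-Lipschitz, this also gives $\sup_x|\widehat F(x)-F_i(x)|\le r_j$.

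**Lemma 1.** *We have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, every visit $V(p,q)$ has the following properties.*

*(a) For all $i,j$, we have $\hat y_{ij}\ge\lambda_i(p)+z_i(q_i)$ and $\sup_x|\widehat\Phi_{ij}(x)-\Phi_i(x-\lambda_i(p))|\le r_j$.*

*(b) In each period, $G(p)-Q(p,\hat y)$ is at most $C$ times the charge.*

*(c) The charge of period $j+1$ is at most $C\sum_ie_{ij}$. With log-concave marginals it is at most $C\sum_ie_{ij}^2$.*

Within a phase, define
$$W_i(v)=(v+b_i)\lambda_i(p^i)+\Psi_i(v),\qquad G_\nu(p)=\sum_i\big[p_i(\lambda_i(p)-\lambda_i(p^i))+W_i(p_i)\big].$$
By (2), $G_\nu-G$ is constant. Put $\ell=U-G_\nu$. Also put $\zeta_i(\delta)=\sup_x[\Phi_i(x+\delta)-\Phi_i(x)]$ and $\zeta=\min_i\zeta_i$.

**Lemma 2.** *For bounded $\delta$, we have $\zeta(\delta)\ge c\delta$. There is a constant $c_0>0$, depending only on known quantities, for which the following statements hold on $\mathcal E$ in any phase whose witnesses have gap at most $\Delta$.*

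*(a) We have $\sum_i\sup_{p^l\le v\le q^i_i}|\widehat W_i(v)-W_i(v)|\le\gamma\Delta$.*

*(b) The visit defining $U$ lasts at most $C\Lambda/\Delta^2$ periods, and $\Delta\le\ell(p^*)\le4\Delta$.*

*(c) A query at a price $p$ in an active cube lasts at most $C\Lambda/\zeta(\ell(p))^2$ periods. Its answer $\hat\ell$ satisfies $|\ell(p)/\hat\ell-1|\le4\gamma$. No set $\mathcal S_{ij}$ is empty.*

**Lemma 3.** *Let $\psi\ge\mu>0$ be convex and $L$-Lipschitz on a box in $\mathbb R^n$ with sides at most $w$. Suppose that an oracle returns $\psi$ within a factor $e^{\pm\beta}$, where $10^{n+1}\beta\le1$. There is a search with at most $C\log^n(2+Lw/(\beta\mu))$ calls whose smallest answer is at most $e^{10^n\beta}\min\psi$.*

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $g(x)=x^2(1+2\log(1/x))$.

**Lemma 4.** *Let $\epsilon$ have a log-concave density, with moduli $\eta^\pm$. Fix $\bar\delta>0$ and $\bar z$ with $\bar F(\bar z)>0$. For $0<\delta\le\delta'\le\bar\delta$:*

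*(a) $c\delta\le\eta^\pm(\delta)\le C\sqrt\delta$;*

*(b) $\eta^\pm(\delta)^2/\delta\le C\eta^\pm(\delta')^2/\delta'$;*

*(c) the Hellinger distances satisfy*
$$d_H^2(\epsilon,\epsilon+\delta)\le\min\big\{g(\eta^-(\delta))+g(\eta^+(\delta)),\ C\delta\big\},$$
$$d_H^2\big(\min\{\epsilon,\bar z\},\min\{\epsilon+\delta,\bar z\}\big)\le g(\eta^-(\delta))+C\delta^2.$$

Let $N_\nu$ be the number of dyadic cubes of side $w_\nu$ that contain a price with gap at most $\Delta_\nu$.

**Proposition 1.** *Under Assumption 1, CSE satisfies*
$$\operatorname{Reg}(T)\le C\Lambda^{n+3}\Big(\sqrt T+\sup_\nu\min\{T\Delta_\nu,B_\nu\}\Big),\tag{5}$$
*with $B_\nu=\Delta_\nu^{-1-n/2}$. If the marginals are log-concave, (5) also holds with*
$$B_\nu=\Delta_\nu^{-1}+N_\nu\,\Delta_\nu/\eta(\Delta_\nu)^2.\tag{6}$$

*Proof.* We work on $\mathcal E$ until the last paragraph.

*Correctness.* We show by induction that some active cube contains $p^*$ and that every witness has gap at most $\Delta$. This is true in phase 0.

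Consider a box of Step 3, with center $p'$. In
$$\ell(p)=U-R(p)+\sum_ip_i\lambda_i(p^i)-\sum_iW_i(p_i),$$
replace $R(p)$ by $R(p)-\frac M2\|p-p'\|^2$, and replace each $W_i$ by the chord of $\widehat W_i$. The resulting function $\psi$ is convex. It has a known Lipschitz constant, since $\widehat W_i$ has slopes in $[0,M]$.

By Lemma 2(a) and the choice of $\Delta_0$, we have $|\psi-\ell|\le(3n+2)\gamma\Delta$. Since $\ell\ge\Delta$, it follows that $\psi\ge\Delta/2$. It also follows that $\psi$, $\ell$ and the answers are pairwise within a factor $e^{\pm\beta}$.

Lemma 3 now applies. In each child, both the smallest answer and the value of $\ell$ at the corresponding price are within a factor $e^{\pm1/200}$ of the minimum of $\ell$ on that child. A child containing $p^*$ is therefore kept. Every new witness $p$ has $\ell(p)\le e^{1/40}\ell(p^*)$, so
$$\operatorname{gap}(p)\le4\Delta(e^{1/40}-1)<\Delta/4.$$

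*Number of queries.* A completed phase lasts at least $m$ periods. Hence every phase that starts has $\Delta\ge c/\sqrt T$. There are at most $C\Lambda$ phases, and each box uses at most $C\Lambda^n$ queries.

The chord error of a convex function on an interval is at most the length times the variation of the slope. Cut the dyadic sides wherever the slope of $\widehat W_i$ crosses a multiple of $\gamma\Delta/w_\nu$. This meets the requirement of Step 3 with at most $C\Delta^{-1/2}$ intervals in total for coordinate $i$. So a phase has at most $C\Delta^{-n/2}$ boxes.

With log-concave marginals, $W_i''$ is bounded by (3). On an interval of length $c\sqrt\Delta$, the chord error of $W_i$ is then at most $\gamma\Delta$, and that of $\widehat W_i$ is at most $3\gamma\Delta$. In this case a phase has at most $CN_\nu$ boxes.

*The ledger.* In a calibration visit, $e_{ij}\le C\sqrt\Delta+2r_j$. In all other visits, $e_{ij}\le2r_j$. For arbitrary noise, Lemmas 1(c) and 2 show that Steps 1 and 2 add at most $C\Lambda\Delta^{-3/2}$ to the ledger. Each query adds at most $C\Lambda/\Delta$.

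With log-concave marginals, Steps 1 and 2 add at most $C\Lambda^2/\Delta$. The charges of a query total at most $C\Lambda^2$. To bound its remaining entry, we show that $\zeta\ge c\eta$.

Increments of $\varphi(u)$ dominate those of $\sqrt u$ and $\sqrt{1-u}$ in absolute value. This settles observed feedback. Under censoring it handles every $x$ with $F_i(x+\delta)\le\vartheta_i(p^l)$. For other $x$, the increment of $\sqrt{F_i}$ is at most $C\delta\le C\zeta_i(\delta)$, because the density is bounded.

By Lemma 4(a) and (b), a query therefore adds at most
$$C\Lambda^2+C\Lambda\,\ell(p)/\eta(\ell(p))^2\le C\Lambda^2\Delta/\eta(\Delta)^2.$$
For either choice of $B_\nu$, the ledger never exceeds $C\Lambda^{n+2}B_\nu$.

*Regret at the targets.* For any query, complete or not, its length times $\ell(p)$ is at most
$$\ell(p)\min\{T,\ C\Lambda/\ell(p)^2\}\le C\sqrt{\Lambda T}.$$
By the commitment rule, the ledger thus never exceeds $T\Delta+C\sqrt{\Lambda T}$ either.

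The inventory losses of a phase, and the price gaps of its completed queries, sum to at most $C$ times its ledger. An interrupted query and the $n+1$ visits to witnesses contribute further price gaps of at most $C\sqrt{\Lambda T}$.

Commitment costs at most $T\Delta+C\sqrt{\Lambda T}$, and it occurs only if $T\Delta\le C\Lambda^{n+2}B_\nu$. Summing over phases bounds $\sum_t[G(p^*)-Q(p_t,\hat y_t)]$ by the right side of (5). The number of visits obeys the same bound, since each visit before commitment adds at least 1 to a ledger.

*Carryover.* The complement of $\mathcal E$ contributes $O(1)$ to the expectations of both quantities. Fix a product and let $u_t=y_t-\hat y_t\in[0,M]$. On every sample path,
$$u_{t+1}\le(u_t-D_t)^++(\hat y_t-\hat y_{t+1})^+.$$
Assumption 1(ii) gives $\mathbb E[\min\{u_t,D_t\}\mid\text{past}]\ge u_t/M^2$. Targets start each visit at $M$ and then only decrease. Summing over $t$ gives
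$$\sum_t\mathbb Eu_t\le M^3\,\mathbb E[\text{number of visits}].$$
Each unit above target costs at most $h_i$ per period. This proves (5). ∎

**Proof of Theorem 1.** For every $\Delta>0$, we have $\min\{T\Delta,\Delta^{-1-n/2}\}\le T^{(n+2)/(n+4)}$. Apply Proposition 1. ∎

### 4.2. Counting Nearly Optimal Prices

Consider a noise law in $\mathcal C(f,A,M,\rho)$. After translation, its distribution functions, survival functions and their increments are within $e^{\pm\rho}$ of those of $f$. The identity $\sqrt u-\sqrt v=(u-v)/(\sqrt u+\sqrt v)$ shows that its modulus is within a constant factor of that of $f$.

Its $u$-quantile lies between $F_i^{-1}(e^{-\rho}u)$ and $F_i^{-1}(e^{\rho}u)$. By (3), its matrix $\widetilde H(p)$ tends to $H(p)$ uniformly as $\rho\to0$. The density bounds used in the Appendix are also uniform for small $\rho$. Hence (5) and (6) hold with one constant throughout the class.

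**Proposition 2.** *If the index $k$ is nondegenerate and $\rho$ is small, then $N_\nu\le C\Delta_\nu^{-k/2}$ throughout $\mathcal C(f,A,M,\rho)$.*

*Proof.* The claim is trivial for $k=n$. Otherwise write $\mu_{k+1}=-3\sigma<0$. Cover $\mathcal P$ by finitely many sub-boxes, on each of which $H$ is within $\sigma$ of its central value in operator norm. Take $\rho$ so small that $\|\widetilde H-H\|\le\sigma$.

Fix one sub-box. Write $d=d_1+d_2$, where $d_1$ is the projection of $d$ on the top $k$ eigenvectors of $H$ at the center. Throughout the sub-box,
$$d^\top\widetilde Hd\le C\|d_1\|^2-\sigma\|d_2\|^2.$$
Let $p,p'$ be points of the sub-box with gaps at most $\Delta$, and put $d=p-p'$. The function $G$ is a concave function plus a function with Hessian $\widetilde H$. Therefore
$$\Delta\ge G\Big(\frac{p+p'}2\Big)-\frac{G(p)+G(p')}2\ge\frac{\sigma\|d_2\|^2-C\|d_1\|^2}8.$$
So such points whose projections lie in one ball of radius $\sqrt\Delta$ form a set of diameter $O(\sqrt\Delta)$. That set meets $O(1)$ cubes. The projection of the sub-box is covered by $O(\Delta^{-k/2})$ such balls. ∎

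**Proof of the upper bounds in Theorem 2.** Insert Proposition 2 in (6). The first term contributes $\min\{T\Delta,\Delta^{-1}\}\le\sqrt T$. If $k=0$, the second term is at most $C/\Delta$ by Lemma 4(a).

Let $k\ge1$. Phases with $\Delta\le\delta_T$ contribute at most $T\delta_T$. For $\Delta>\delta_T$, Lemma 4(b) gives
$$\Delta^{1-k/2}/\eta(\Delta)^2\le C\delta_T^{1-k/2}/\eta(\delta_T)^2=CT\delta_T.\qquad∎$$

**Proof of Theorem 3.** The intercept adds $\xi\cdot p$ to $G$. If $p$ and $p'$ are $\Delta$-optimal for $\xi$ and $\xi'$, adding the two optimality inequalities gives
$$(\xi-\xi')\cdot(p-p')\ge-2\Delta.$$
Let $Z$ be the set of pairs $(\xi,x)$ with $\xi$ in the support and $x$ within $\sqrt n\,w_\nu$ of a $\Delta$-optimal price for $\xi$. Its section at $\xi$ has volume at least $N_\nu w_\nu^n$.

Following Minty (1962), we slice $Z$ by the value of $\xi+x$. Two pairs in the same slice satisfy
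$$\|\xi-\xi'\|^2\le2\Delta+2\sqrt n\,w_\nu\|\xi-\xi'\|,$$
so $\|\xi-\xi'\|\le C\sqrt\Delta$. Since $\xi+x$ is bounded, Fubini's theorem gives $\operatorname{vol}(Z)\le C\Delta^{n/2}$. Hence $\mathbb E_\xi N_\nu\le C$, and (6) gives $\mathbb E_\xi B_\nu\le C/\Delta_\nu$.

Bound the supremum in (5) by a sum. Its expectation is at most $\sum_\nu\min\{T\Delta_\nu,C/\Delta_\nu\}\le C\sqrt T$. ∎

### 4.3. Key Steps in Proving the Lower Bounds

We first extend Example 1 to an instance whose optimal prices form a $k$-dimensional disc.

By continuity, there are an interior price $p^0$, a $k$-dimensional subspace $\mathcal V$, and $\sigma,\varrho>0$ with the following property. The ball $\|p-p^0\|\le2\varrho$ lies in $\mathcal P$, and on it $d^\top H(p)d\ge2\sigma\|d\|^2$ for all $d\in\mathcal V$. Define
$$G^0(p)=K_0-K_1\operatorname{dist}(p-p^0,\mathcal V)^2-K_1\big((\|p-p^0\|^2-\varrho^2)^+\big)^3,$$
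and $R^0(p)=G^0(p)-\sum_i\Psi_i(p_i)$. For large $K_1$,
$$\nabla^2R^0+A=\nabla^2G^0-H\preceq-\sigma I\quad\text{on }\mathcal P.\tag{7}$$
To see this, note that both penalties are convex. Inside the ball, $H$ controls the directions in $\mathcal V$, and the first penalty controls the orthogonal directions and the cross terms. Outside the ball, the second penalty has Hessian at least $54K_1\varrho^4I$.

The maximum of $G^0$ is $K_0$. It is attained on the disc $\mathcal D=\{p^0+d:d\in\mathcal V,\ \|d\|\le\varrho\}$.

With $\bar p=\frac1n\sum_ip_i$, set
$$\lambda_i^0(p)=\frac{R^0(p)/n+K_2(\bar p-p_i)}{p_i}.$$
This demand has revenue $R^0$. Choose $K_2$ large enough that all cross-price derivatives are positive. Then choose $K_0$ large enough that own-price derivatives are negative and $\lambda_i^0+\epsilon_i\ge2$ almost surely. For large $M$, Assumption 1 holds with slack. These properties persist under the small perturbations used below.

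**Proposition 3.** *In the setting of Theorem 2 with $k\ge1$, every policy has worst-case regret at least $T\delta_T/(4(\log T)^3)$ for large $T$, even if the noise densities are known to equal $f$.*

*Proof.* Put $\delta=\delta_T/(\log T)^3$. Lemma 4(a) gives $\delta\to0$ and $\log(1/\delta)\le C\log T$. We may assume that the regret under $\lambda^0$ is at most $T\delta$, since otherwise we are done.

*Alternatives.* Let $w=K_3\sqrt\delta$, where $K_3$ is a large constant. Choose $J\ge c\delta^{-k/2}$ points $a_1,\dots,a_J\in\mathcal D$ at mutual distances greater than $2w$. Define
$$\chi_j(p)=\delta\big((1-\|p-a_j\|^2/w^2)^+\big)^3.$$
Let $i$ attain the minimum in (4) at $\delta$. Instance $j$ adds $\chi_j(p)/p_i$ to $\lambda_i^0$. Its revenue is $R^0+\chi_j$, which is $A$-concave by (7) when $K_3$ is large. Its profit is $G^0+\chi_j$. Every period priced outside the ball $\mathcal B_j=\{p:\|p-a_j\|\le w\}$ therefore loses at least $\delta$.

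*Information in one period.* The observations under instances 0 and $j$ differ in law only when $p_t\in\mathcal B_j$. In that case the demand of product $i$ is shifted by at most $\delta/p^l$.

Let $\bar z=F_i^{-1}((1+\vartheta_i(p^h))/2)$. Call a period *overstocked* if $y_{it}>\lambda_i^0(p_t)+\bar z$. The moduli $\eta_i^\pm$ are nondecreasing and subadditive. By Lemma 4 and data processing, the squared Hellinger distance between the two observations in period $t$ is at most
$$\kappa_{jt}=C\,\mathbf 1\{p_t\in\mathcal B_j\}\big(\eta(\delta)^2\log T+\delta\,\mathbf 1\{t\text{ is overstocked}\}\big).$$
This holds for each type of feedback, with its own $\eta$.

By the derivative of (1), an overstocked period loses at least a positive constant under instance 0. The expected number of such periods is thus at most $CT\delta$. Since $\delta^2\le C\eta(\delta)^2$,
$$\sum_j\mathbb E_0\sum_t\kappa_{jt}\le CT\eta(\delta)^2\log T.$$

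*An alternative that is missed.* Let $\mathcal A_j$ be the event that $\sum_t\kappa_{jt}\le1/100$ and at most $T/2$ prices lie in $\mathcal B_j$. By Markov's inequality and averaging, some $j$ has
$$\mathbb P_0(\mathcal A_j^c)\le C\delta^{k/2}\big(T\eta(\delta)^2\log T+1\big)\le C(\log T)^{1-3k/2}+C\delta^{k/2}.$$
For large $T$ this is at most $1/4$.

Stop observing just before $\sum_t\kappa_{jt}$ would exceed $1/100$. This is a valid stopping rule, because $\kappa_{jt}$ is determined before the observation in period $t$. The stopped history determines $\mathcal A_j$.

With remaining budget $b$, the Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two continuations is at least $1-b$. This follows by backward induction from $(1-\kappa)(1-b+\kappa)\ge1-b$ for $0\le\kappa\le b$. The stopped histories are therefore at total variation distance at most $\sqrt{2/100}<1/4$.

Thus $\mathbb P_j(\mathcal A_j)\ge1/2$, and the regret under instance $j$ is at least $T\delta/4$. ∎

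**Proposition 4.** *In the setting of Theorem 2 with $k\ge1$, every policy has worst-case regret at least $c\sqrt T$ for large $T$, even with observed demand.*

*Proof.* Choose $d\in\mathcal V$ with $\|d\|=\varrho$ and a product $i$ with $d_i>0$. Let $\omega(x)=\min\{x,z_i(p^l)\}$. This function is concave and is bounded on the support of $f_i$. Put $2\kappa=\operatorname{Var}\omega(\epsilon_i)>0$ and $\tau=c'/\sqrt T$.

We compare two instances. In both, demand is $\lambda^0(p)$ with $\tau\kappa$ subtracted from coordinate $i$, plus noise. In the first, the noise has densities $f$. In the second, $f_i$ is replaced by the log-concave density proportional to $e^{\tau\omega}f_i$. Moving its mean into the demand intercept changes revenue only by a linear term. So both instances belong to the class for large $T$.

The first instance has profit $G^0(p)-\tau\kappa p_i$. The tilt changes the expectation of a function of linear growth by $\tau$ times its covariance with $\omega$, up to $O(\tau^2)$. It moves the critical quantiles by $O(\tau)$. Hence the second instance has profit
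$$G^0(p)-\tau\kappa p_i+\tau\Gamma(p_i)+O(\tau^2),$$
uniformly in $p$, where
$$\Gamma(v)=(v+b_i+h_i)\operatorname{Cov}\big(\min\{\epsilon_i,z_i(v)\},\omega(\epsilon_i)\big)-b_i\operatorname{Cov}\big(\epsilon_i,\omega(\epsilon_i)\big).$$
The first covariance equals $2\kappa$ at $v=p^l$. It is nondecreasing in $v$, because nondecreasing functions of one random variable have nonnegative covariance. So $\Gamma(v)-2\kappa v$ is nondecreasing.

In the first instance, a price with $p_i\ge p_i^0$ loses at least $\tau\kappa d_i$ against $p^0-d$. In the second, a price with $p_i<p_i^0$ loses at least $\tau\kappa d_i-O(\tau^2)$ against $p^0+d$.

The Kullback–Leibler divergence between the two histories is at most $CT\tau^2$. For small $c'$, their total variation distance is at most $1/2$. In each period, the two error probabilities then sum to at least $1/2$. The two regrets sum to at least $cT\tau$. ∎

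Propositions 3 and 4 give the lower bound and complete the proof of Theorem 2.

## 5. Discussions

**Backlogging.** In the backlog model, demand is observed and $x_{t+1}=y_t-D_t$. The sales revenue $p_i\min\{D_i,y_i\}$ in $Q$ is replaced by $p_iD_i$.

**Proposition 5.** *Suppose that Assumption 1 holds, $R$ is concave, every $b_i>0$, and $\operatorname{Var}\epsilon_i\le M^2$. Then some policy has regret at most $C(\log T)^{n+3}\sqrt T$ in the backlog model.*

*Proof.* Now $G-R$ is constant, and the critical fractile is $b_i/(b_i+h_i)$ at every price. Run CSE with observed feedback and with this constant as $\vartheta_i$. Lemma 1 and the carryover bound have the same proofs.

Set $W_i(v)=v\lambda_i(p^i)$ and $\widehat W_i(v)=v\hat\lambda_i$, where $\hat\lambda_i$ is a median-of-means estimate from the calibration demands. With $O(\Lambda)$ groups, Chebyshev's and Hoeffding's inequalities bound its error by $Cr_m$, except with probability $1/(nT^2)$. Add these events to $\mathcal E$. Lemma 2 then holds with $G_\nu=R$.

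Since $\ell$ is convex on all of $\mathcal P$, each phase searches the single box $\mathcal P$ and takes the price with the smallest answer as the next witness. All visits have $e_{ij}\le2r_j$. The proof of Proposition 1 therefore gives (5) with $B_\nu=\Delta_\nu^{-1}$. ∎

**The concavity condition of CCS.** For one product, $k=0$ with nondegeneracy means $\max_v\Psi''(v)<A$. With $A=-2\lambda'$, this is the inequality that CCS give as a sufficient condition for concavity of their linearized profit. Theorem 2 shows that it is also a statistical threshold over the $A$-concave class. When $\eta(\delta)$ is of order $\delta$, regret is $\widetilde O(\sqrt T)$ if the inequality holds. It is of order $T^{3/5}$, up to logarithms, if the inequality is strictly reversed.

**Overstocking.** CCS raise inventory after stockouts in order to see lost demand. In the setting of Theorem 2, stocking far above the critical fractile cannot improve the exponent. Such a period costs a constant and yields squared Hellinger distance $O(\delta)$ about a shift $\delta$. An ordinary nearly optimal period costs about $\delta$ and already yields at least order $\delta^2$.

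**Limitations.** We do not determine the minimax rate at degenerate indices, and for $k=0$ we prove only an upper bound. The matching bounds use independent log-concave noise. The constants and logarithmic factors are exponential in $n$ or worse, and we have not tested CSE numerically.

## APPENDIX

### A: Technical Proofs for Visits and Queries

**Proof of Lemma 1.** The Hellinger affinity of Bernoulli laws with means $u$ and $v$ is $\cos(\varphi(u)-\varphi(v))$. Their Kullback–Leibler divergence is therefore at least
$$-2\log\cos(\varphi(u)-\varphi(v))\ge(\varphi(u)-\varphi(v))^2.$$
By Chernoff's bound, a frequency $\hat u$ from $j$ trials with mean $u$ satisfies
$$\mathbb P\big(|\varphi(\hat u)-\varphi(u)|>r\big)\le2e^{-jr^2}.$$

Represent the noise as $F_i^{-1}$ of uniform variables. Apply this bound to their empirical distribution function at the $j+1$ points where $\varphi(u)$ is a multiple of $\pi/(2j)$, with $r=r_j/3$. By monotonicity, the uniform error is at most $r_j/3+\pi/(2j)\le r_j$, except with probability $1/(nT^3)$. A union bound over products and blocks gives $\mathbb P(\mathcal E)\ge1-1/T$.

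Now work on $\mathcal E$ and drop the index $i$. Let $F_p$ and $\widehat F_j$ be the true and empirical distribution functions of demand in the visit. Put $y_q=\lambda(p)+z(q)$ and $y_p=\lambda(p)+z(p)\le y_q$. Sales never exceed demand, so $\widetilde F_j\ge\widehat F_j$.

(a) The first target is $M\ge y_q$. Suppose that the first $j$ targets are at least $y_q$. For $x<y_q$ we then have
$$\widetilde F_j(x)=\widehat F_j(x)\le F_p(x)+r_j<\vartheta(q)+r_j.$$
Hence the next target is at least $y_q$.

Under observed feedback, the profile bound is immediate from $\mathcal E$. Under censoring it is immediate for $x<y_q$. For $x\ge y_q$, the true profile equals $\varphi(\vartheta(p^l))$. The empirical profile is no larger, and it is at most $r_j$ smaller because $\widetilde F_j\ge\widehat F_j$.

(b) For $x<\hat y_{j+1}$, we have
$$F_p(x)\le\widetilde F_j(x)+r_j<\vartheta(q)+2r_j.$$
Also $\widetilde F_j(y_p)\ge\vartheta(p)-r_j$, so $\check y_j\le y_p$. The loss of this product at its target is therefore
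$$(p+b+h)\int_{y_p}^{\hat y_{j+1}}[F_p(x)-\vartheta(p)]\,dx\le Ce_j(\hat y_{j+1}-\check y_j).$$
The loss in the first period is at most $C$.

(c) The first bound follows from $\hat y_{j+1}-\check y_j\le M$.

For the second, suppose that $F_p(x)<\vartheta(p)-2r_j$. Then $x<y_q$ and $\widetilde F_j(x)<\vartheta(p)-r_j$, so $x\le\check y_j$. Together with the proof of (b), this shows that $|F_p-\vartheta(p)|\le e_j$ on $(\check y_j,\hat y_{j+1})$.

A log-concave density is bounded below between its quantiles of levels $\vartheta(p^l)/2$ and $(1+\vartheta(p^h))/2$. So this interval has length at most $Ce_j$ when $e_j$ is below a fixed constant. For larger $e_j$, its length is at most $M\le Ce_j$. ∎

**Proof of Lemma 2.** The function $\Phi_i(x-\lambda_i(p))$ vanishes for $x<0$ and is at least $\varphi(\vartheta_i(p^l))$ at $x=M$. Summing increments of length $\delta$ gives
$$\zeta_i(\delta)\ge\varphi(\vartheta_i(p^l))\,\frac{\delta}{M+\delta}.\tag{8}$$
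Each $\zeta_i$ is nondecreasing and subadditive. Hence $\zeta_i(a\delta)\ge(a/2)\zeta_i(\delta)$ for $0<a\le1$.

(a) Compare the average of $\min\{S_{ij},y\}$ with the average of $\min\{D_{ij},y\}$. The first is never larger. By Lemma 1(a), they are equal for $y\le\lambda_i(p^i)+z_i(q_i^i)$. This range contains the maximizer of (1) for every $v\le q_i^i$.

For $y\in[0,M]$, the second average is within $Mr_m$ of its mean. Therefore
$$|\widehat W_i(v)-W_i(v)|\le(p^h+b_i+h_i)Mr_m.$$
Since $r_m\le c_0\Delta$, part (a) holds for small $c_0$. By (8), we may also choose $c_0$ so that
$$8r_m\le\zeta\big(\gamma\Delta/(2np^h)\big).$$

(b) and (c). Let $s_i=\lambda_i(p)-\lambda_i(p^i)$. By Lemma 1(a), $s_i\in\mathcal S_{ij}$. Together with (a), this gives $|\widehat G_j-G_\nu(p)|\le E_j$. By the triangle inequality, every $s\in\mathcal S_{ij}$ satisfies
$$\zeta_i(|s-s_i|)\le2(r_j+r_m).$$

Take any $u\ge\Delta$ and put $\delta=\gamma u/(2np^h)$. Once $8r_j\le\zeta(\delta)$, the last display forces $|s-s_i|<\delta$. Thus
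$$E_j\le2\gamma u\qquad\text{whenever } j\ge C\Lambda/\zeta(u)^2.\tag{9}$$

Taking $u=\Delta$ bounds the length of the visit that defines $U$. Its estimate lies between $G_\nu(p^*)-2\Delta$ and $G_\nu(p^*)+\Delta$, which proves (b).

For a query, take $u=\ell(p)\ge\Delta$. Once (9) applies, $U-\widehat G_j\ge\ell(p)/2$ and the stopping condition holds. Whenever the query stops, $|\hat\ell-\ell(p)|\le E_j\le4\gamma\hat\ell$. This proves (c). ∎

### B: Technical Proof for the Search

**Proof of Lemma 3.** First let $n=1$. Maintain an interval that contains a minimizer. Query its three quartile points $x_1<x_2<x_3$, with answers $v_1,v_2,v_3$, and apply the first rule that fits.

1. If the interval has length at most $\beta\mu/L$, stop.
2. If $v_1>e^{2\beta}v_2$, remove the first quarter and repeat.
3. If $v_3>e^{2\beta}v_2$, remove the last quarter and repeat.
4. Otherwise stop.

Under rule 2 we have $\psi(x_1)>\psi(x_2)$, so convexity shows that a minimizer remains. Rule 3 is symmetric. The number of rounds is $O(\log(2+Lw/(\beta\mu)))$.

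Under rule 1, $\psi(x_2)\le(1+\beta)\min\psi$. Under rule 4, both $\psi(x_1)$ and $\psi(x_3)$ are at most $e^{4\beta}\psi(x_2)$. Extending the two secants through $x_2$ gives
$$\min\psi\ge\big(1-2(e^{4\beta}-1)\big)\psi(x_2)\ge e^{-9\beta}\psi(x_2),$$
where we used $\beta\le1/100$. In both cases, $v_2\le e^{10\beta}\min\psi$.

For general $n$, the minimum of $\psi$ over the last $n-1$ coordinates is a convex, $L$-Lipschitz function of the first coordinate, and it is at least $\mu$. By induction, an inner search evaluates it within a factor $e^{\pm10^{n-1}\beta}$. Apply the one-dimensional search with that tolerance. ∎

### C: Technical Proof for Log-Concave Noise

**Proof of Lemma 4.** A log-concave density $f$ is bounded and unimodal, and its hazard rate is nondecreasing. Reflection exchanges $\eta^-$ and $\eta^+$, so in (a) and (b) we treat only $\eta^-$.

(a) We have $\eta^-(\delta)^2\le\sup_x[F(x+\delta)-F(x)]\le\|f\|_\infty\delta$. Subadditivity gives $\eta^-(\delta)\ge\delta\,\eta^-(\bar\delta)/(2\bar\delta)$.

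(b) Fix $x$, and put
$$K=\delta'/\delta,\qquad a=F(x),\qquad d=F(x+\delta)-a,\qquad \iota=\sqrt{a+d}-\sqrt a.$$
It suffices to show that $\sqrt K\,\iota\le C\eta^-(\delta')$. We may assume $d>0$.

If $a>1/2$, then $\iota\le\|f\|_\infty\delta$, and part (a) gives the claim.

If $a\le1/2$ and $F(x+\delta')>3/4$, then $\eta^-(\delta')\ge\sqrt{3/4}-\sqrt{1/2}$. The claim follows because $\sqrt K\,\iota\le(\|f\|_\infty\bar\delta)^{1/2}$.

In the remaining case, $F(x+\delta')\le3/4$. The monotone hazard rate gives $f(v)\ge f(u)/4$ for $u\le v\le x+\delta'$. Hence $F(x+\delta')-a\ge Kd/4$, and
$$\eta^-(\delta')\ge\frac{Kd/4}{\sqrt{a+Kd/4}+\sqrt a}\ge\frac{\sqrt K\,\iota}4.$$

(c) Unimodality gives
$$d_H^2(\epsilon,\epsilon+\delta)\le\int|f(x)-f(x-\delta)|\,dx\le2\|f\|_\infty\delta.$$

For the other bounds, first take $x$ with $f(x)>f(x-\delta)$, and put $\theta=f(x-\delta)/f(x)$. Log-concavity gives $f(u-\delta)\le\theta f(u)$ for $u\le x$. So $F(x-\delta)\le\theta F(x)$, and $(1-\sqrt\theta)\sqrt{F(x)}\le\eta^-(\delta)$. Therefore
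$$\big(\sqrt{f(x)}-\sqrt{f(x-\delta)}\big)^2\le f(x)\min\{1,\eta^-(\delta)^2/F(x)\}.$$
The right side integrates to $g(\eta^-(\delta))$. By reflection, the points with $f(x)<f(x-\delta)$ contribute at most $g(\eta^+(\delta))$. This proves the first inequality.

For the censored laws, only points $x<\bar z$ and the atom at $\bar z$ contribute. If $f(x)<f(x-\delta)$, put $\theta=f(x)/f(x-\delta)$. Log-concavity gives $\bar F(x)\le\theta\bar F(x-\delta)$, so
$$1-\sqrt\theta\le1-\theta\le\|f\|_\infty\delta/\bar F(\bar z).$$
These points contribute at most $C\delta^2$. The atom contributes $\big(\sqrt{\bar F(\bar z-\delta)}-\sqrt{\bar F(\bar z)}\big)^2\le C\delta^2$. The remaining points contribute at most $g(\eta^-(\delta))$, as shown above. ∎
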